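# Aggregated estimating equation estimation for arbitrary partitions, with summaries of bounded expected size

Claude

*Autonomous unpublished manuscript*

The aggregated estimating equation (AEE) estimator of Lin and Xi replaces each of $K$ subsets of a data set by $p^2+p$ numbers, where $p$ is the dimension of the parameter. They proved its equivalence to the full-data estimator for $K=O(n^\gamma)$, where $n$ is the subset size and $\gamma<1/3$. We modify the summary so that no condition on $K$ is needed. The new summary holds $O(p^2)$ numbers and, on average, $O(m)$ sampled observations, where the tuning parameter $m$ is at least a constant multiple of $p$. Two summaries merge into one of the same form without access to discarded data.

We assume independent observations, a bounded convex parameter set, fourth moments, and sub-Gaussian bounds on the Jacobians and their increments. The expected estimating functions of all merged sets of at least $m$ observations must be uniformly strongly monotone, with a common root. For any partition and merging order fixed in advance, and any $p=o(N)$, the resulting estimator is within $o_P(\sqrt{p/N})$ of the estimator based on all $N$ observations, provided that $m$ or the smallest subset size is of larger order than $p$. For fixed $p$ and growing subsets, summaries of bounded expected size therefore give asymptotic equivalence for every $K$.

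**Keywords and phrases:** Estimating equation, Divide-and-conquer, Mergeable summary, Variance reduction, Diverging dimension, Data cube.

## 1. INTRODUCTION

A data warehouse answers queries from stored summaries. Small cells are compressed once, and their summaries are combined into larger units in an order dictated by the application. For nonlinear estimating equation (EE) estimation, Lin and Xi [12] proposed to store the local estimate and the local Jacobian. Their main result [12, Theorem 4.2] shows, for fixed $p$ and $K$ subsets of size $n$, that the aggregated estimator is within $o_P(N^{-1/2})$ of the full-data estimator if $K=O(n^\gamma)$ with $\gamma<\min\{1-2\alpha,4\alpha-1\}$, where $\alpha\in(1/4,1/2)$. At best this allows $K$ just below $N^{1/4}$.

Later work has relaxed this restriction in several ways. Averaging the local estimates attains the full-data rate for $K=O(n)$, and a bias correction extends the range to $K=O(n^2)$ [18]; see also [15]. The methods of [6, 9, 19] use further rounds of communication, so they must revisit the raw data. Online updating [13, 16] and single-pass stochastic approximation [4, 11] add new raw data to one running summary. They do not treat the repeated merging of summaries whose data have already been discarded. The one-round method of [14] allows any $K$, but its error bound, obtained under weaker smoothness, is of larger order than $N^{-1/2}$ for short messages and $p>2$. Polynomial statistics [7] can be merged exactly, but a fixed degree leaves an approximation error that does not vanish with $N$.

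In this paper we construct a mergeable summary, in the sense of [1], with a recentered AEE (RAEE) estimator attached to it. Under the moment, smoothness and monotonicity conditions of Section 4, and with suitable tuning, we obtain three improvements.

1. The number of subsets, their relative sizes and the merging order are unrestricted, as long as they are fixed in advance.
2. The dimension may grow at any rate $p=o(N)$.
3. If an observation has $O(p)$ coordinates and all subsets have size of larger order than $p$, every summary has expected size $O(p^2)$. This is the order of the AEE summary, with no factor depending on $N$ or $K$. Enlarging it by a factor that diverges arbitrarily slowly covers all partitions, including the partition into single observations.

We know of no earlier method that is equivalent to the EE estimator for all merging orders with summaries whose expected size does not grow with $N$, even for fixed $p$.

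The idea is to let the point of linearization move as the summarized set grows. The change caused by each move is estimated without bias from a small stored sample, so the errors from different subsets cancel instead of adding up. Estimating differences of scores from a subsample is the device of SVRG and SARAH [8, 10], and Taylor control variates for subsampling appear in [2]. Geometrically decreasing sampling rates are familiar from multilevel Monte Carlo [5]. Our contribution is to arrange these devices on an arbitrary merge tree and to show that the errors are summable over its levels.

Section 2 recalls the AEE estimator and explains its limitation. Section 3 defines the RAEE estimator, and Section 4 gives its asymptotic properties. Section 5 treats quasi-likelihood estimation, Section 6 treats data cubes and streams, and Section 7 concludes. The Appendix contains the proofs.

## 2. AGGREGATION BY LINEARIZATION

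Let $z_1,\dots,z_N$ be independent, not necessarily identically distributed. Write $\psi_i(\beta)=\psi(z_i,\beta)\in\mathbb R^p$ for the score and $\dot\psi_i$ for its Jacobian. For an index set $I$ of size $n_I$, put
$$M_I(\beta)=\sum_{i\in I}\psi_i(\beta),\qquad \bar M_I(\beta)=E\,M_I(\beta).$$
We omit the subscript when $I=\{1,\dots,N\}$. The linearization of a function $f$ at $c$ is $P_cf(\beta)=f(c)+\dot f(c)(\beta-c)$.

The parameter lies in a known compact convex set $\Theta$, with Euclidean projection $\Pi$. An *EE estimate* from $I$ is a measurably chosen $c\in\Theta$ such that
$$(\beta-c)^TM_I(c)\le0\quad\text{for all }\beta\in\Theta. \tag{1}$$
Such a point exists, by Brouwer's theorem applied to $c\mapsto\Pi(c+M_I(c))$. If it is interior, it solves $M_I(c)=0$. The EE estimate from all the data is denoted by $\hat\beta_N$.

Given subsets $I_1,\dots,I_K$ with local roots $c_1,\dots,c_K$, the AEE estimator solves $\sum_kP_{c_k}M_{I_k}(\beta)=0$. The neglected Taylor remainders may all have the same sign. For example, let $\psi(z,\beta)=z-e^\beta$, with $z$ uniform on $\{1/2,3/2\}$, and take $K$ subsets of size $n$. Let $\bar z_k$ be the subset means, $\bar z$ the overall mean and $\varphi(x)=x\log x$. Since $\varphi''\ge2/3$ on $[1/2,3/2]$, the AEE estimator exceeds $\hat\beta_N=\log\bar z$ by
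$$\frac{K^{-1}\sum_k\varphi(\bar z_k)-\varphi(\bar z)}{\bar z}\ \ge\ \frac2{9K}\sum_k(\bar z_k-\bar z)^2 .$$
As $K\to\infty$, the right side is $(1/18+o_P(1))/n$. Equivalence thus fails unless $K=o(n)$, and a sharper analysis of the same estimator cannot remove the restriction on $K$.

## 3. THE RAEE ESTIMATOR

The procedure has three tuning parameters: integers $m\ge p$ and $T\ge1$, and a step size $\eta>0$. A set $I$ with $n_I<m$ is stored *raw*. A set with $n_I\ge m$ is stored *compressed*, and its *rank* is the integer $r=r(I)\ge0$ with
$$m2^r\le n_I<m2^{r+1}.$$

**Marks.** Independently of each other and of the data, draw
$$\xi_{i,s,t,k}\sim\text{Bernoulli}(2^{-s}),\qquad s\ge0,\quad t=0,\dots,T,\quad k=1,2,3.$$
If $\xi_{i,s,t,k}=1$, we say that $z_i$ carries the mark $(s,t,k)$, of level $s$. Each observation carries finitely many marks almost surely. They can be generated in increasing order of level when the observation is first compressed.

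**Summaries.** A compressed summary of $I$ consists of:

- the size $n_I$ and a *center* $c\in\Theta$;
- a vector $g$, an affine map $\ell$ and a matrix $H$, which approximate $M_I(c)$, $P_cM_I$ and $-\dot M_I(c)$;
- the observations in $I$ that carry a mark of level at least $r(I)$, together with those marks.

**Moves.** A *move of type $t$* takes the center of a summary of rank $r$ from $c$ to $c'$. With $w_{ik}=2^r\xi_{i,r,t,k}$, it performs the updates
$$\begin{aligned}
g&\leftarrow g+\sum_{i\in I}w_{i1}[\psi_i(c')-\psi_i(c)],\\
\ell&\leftarrow \ell+\sum_{i\in I}w_{i2}[P_{c'}\psi_i-P_c\psi_i],\\
H&\leftarrow H-\sum_{i\in I}w_{i3}[\dot\psi_i(c')-\dot\psi_i(c)].
\end{aligned}\tag{2}$$
Only stored observations have nonzero weight. The algorithm is as follows.

1. **Partition.** Fix $K$ subsets and a binary tree having them as leaves. Each node is identified with the union of the leaves below it.

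2. **Compression.** Apply this step to each leaf of size at least $m$, and to each node of size at least $m$ whose children are both raw. Let $c$ be the EE estimate from that set $I$, and put $g=M_I(c)$, $\ell=P_cM_I$ and $H=-\dot M_I(c)$. Keep the observations with marks of level at least $r(I)$.

3. **Aggregation.** Every other node of size at least $m$ has children $I$ and $J$ with $n_I\ge n_J$ and $I$ compressed. Let $c_I$ be the center of $I$.

   (a) If $J$ is raw, compute its $g,\ell,H$ exactly at $c_I$. Otherwise take its center to $c_I$ by a move of type $0$.

   (b) Add the two triples $(g,\ell,H)$ and pool the marked observations. The center is $c_I$.

   (c) If $r(I\cup J)>r(I)$, make moves of types $t=1,\dots,T$ on $I\cup J$. Each goes from the current $c$ to $c'=\Pi(c+\eta g/n_{I\cup J})$, using the current $g$.

   (d) Discard marks of level below $r(I\cup J)$, and observations left without marks.

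4. **Estimation.** From the summary at the root, compute
$$\tilde\beta_N=c+H^\dagger\ell(c). \tag{3}$$
Here $H^\dagger$ is the pseudoinverse of the matrix obtained from $H$ by setting singular values below $N(p/N)^{1/4}$ to zero.

The vector $g$ serves only to steer the center. The value $\ell(c)$ is a more accurate estimate of $M(c)$, and (3) is a Newton step based on it. The truncation in $H^\dagger$ matters only when $p$ grows.

## 4. ASYMPTOTIC PROPERTIES

We allow $p$, $m$, the distributions and the tree to depend on $N$, and assume $N\ge m$. The constants $\lambda>0$ and $L\ge1$ below are fixed. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

**(C1)** The set $\Theta$ has diameter at most $L$ and contains the ball of radius $1/L$ about $\beta_0$. The score is measurable in $z$ and continuously differentiable in $\beta$ on a neighborhood of $\Theta$.

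**(C2)** For each $i$ there is a matrix $D_i$ with $p$ columns, a measurable function of $z_i$, such that $\|D_i\|_F^2\le L^2p$ and $E\exp(\|D_iu\|^2/L^2)\le2$ for all unit $u$. For all $u,v\in\mathbb R^p$ and $b,c\in\Theta$,
$$|u^T\dot\psi_i(b)v|\le\|D_iu\|\|D_iv\|,$$
$$|u^T[\dot\psi_i(b)-\dot\psi_i(c)]v|\le\|D_iu\|\|D_iv\|\|D_i(b-c)\|.$$

**(C3)** $E\|\psi_i(\beta_0)\|^4\le L^4p^2$ for all $i$.

**(C4)** Every node $I$ with $n_I\ge m$ satisfies $\bar M_I(\beta_0)=0$ and $-u^TE[\dot M_I(\beta)]u\ge\lambda n_I\|u\|^2$ for all $u$ and all $\beta\in\Theta$.

For fixed $p$, Condition (C2) holds with $D_i$ a multiple of the identity whenever the first two derivatives of the score are uniformly bounded on $\Theta$. In regression, $D_i$ is a multiple of the covariate row. The algorithm does not use $D_i$. Condition (C4) concerns only expectations, so the Jacobian of a particular subset may be singular. For identically distributed data it does not involve the tree.

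These conditions and those of [12] are not nested. We require fourth moments and bounds over all of $\Theta$, but we assume nothing about the local estimators or their observed Jacobians.

**Theorem 4.1.** *A compressed summary consists of $2p^2+3p+1$ numbers and its marked observations. The number of stored marks, which bounds the number of stored observations, has expectation at most $12(T+1)m$. It exceeds $24(T+1)m$ with probability at most $e^{-m}$.*

**Theorem 4.2.** *Fix $\kappa\in(0,1/4)$, $0<\eta\le\lambda/L^4$ and an integer $T\ge3/(\eta\lambda)$. There are constants $C_0\ge1$ and $C$, depending only on $\kappa,\lambda,L,T$, with the following property. If (C1)–(C4) hold and $m\ge C_0p$, then every center $c$ held by a summary of $n$ observations satisfies*
$$E\|c-\beta_0\|^4\le C(p/n)^{2-2\kappa}.$$

Thus the centers converge at nearly the full-data rate at every node, although the stored sample does not grow. Our main result follows from this. Let $n_{\min}$ be the smallest subset size and put $n_*=\max\{m,n_{\min}\}$.

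**Theorem 4.3.** *Under the assumptions of Theorem 4.2, if $p/N\to0$, then*
$$\sqrt{N/p}\,\|\tilde\beta_N-\hat\beta_N\|=O_P\Big((p/n_*)^{1/2-\kappa}+(p/N)^{1/4-\kappa}\Big). \tag{4}$$
*If $p$ is fixed, the second term may be omitted. In particular, the left side of (4) tends to zero in probability, for every sequence of partitions and trees, in each of the following cases:*

*(i) $m=\lceil C_0p\rceil$ and $n_{\min}/p\to\infty$;*

*(ii) $m/p\to\infty$, however slowly.*

Neither $K$ nor the depth of the tree appears in (4). The scale $\sqrt{p/N}$ is the usual order of the error of $\hat\beta_N$ itself. For fixed $p$, constant $m\ge C_0p$ and subsets of size $n$, the theorem gives
$$\sqrt N\|\tilde\beta_N-\hat\beta_N\|=O_P(n^{-1/2+\kappa})\quad\text{for every }K.$$
In the example of Section 2, the same quantity for the AEE estimator is at least of order $\sqrt{K/n}$.

## 5. THE RECENTERED AGGREGATED QLE

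Consider the quasi-likelihood estimator (QLE), whose score is $\psi_i(\beta)=[y_i-\mu(x_i^T\beta)]x_i$. We assume that $\mu$ is twice continuously differentiable with $\dot\mu>0$, and that $\varepsilon_i=y_i-\mu(x_i^T\beta_0)$ has mean zero given $x_i$. In both theorems below, the tuning is as in Theorem 4.2. The first concerns the fixed design of [12, Section 5].

**Theorem 5.1.** *Let $p$ and $\Theta$ be fixed, with $\beta_0$ interior to $\Theta$. Let the $x_i$ be nonrandom and uniformly bounded, and let $\sup_iE\varepsilon_i^4<\infty$. Suppose that, for some $\lambda_0>0$, the smallest eigenvalue of $\sum_{i\in I}x_ix_i^T$ is at least $\lambda_0n_I$ at every node with $n_I\ge m$. Then (C1)–(C4) hold. If also $n_*\to\infty$ and $\inf_iE\varepsilon_i^2>0$, then, with no condition on $K$,*
$$\Sigma_N^{-1/2}A_N(\tilde\beta_N-\beta_0)\xrightarrow{d}\mathcal N(0,I_p),$$
*where $\Sigma_N=\sum_iE(\varepsilon_i^2)x_ix_i^T$ and $A_N=\sum_i\dot\mu(x_i^T\beta_0)x_ix_i^T$.*

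The eigenvalue condition holds at all nodes if it holds for each subset, as assumed in [12]. The second theorem lets the dimension diverge.

**Theorem 5.2.** *Let $(y_i,x_i)$ be identically distributed, and let $\dot\mu$ and $\ddot\mu$ be bounded. Suppose there are positive constants $L_0,\lambda_0$ such that $\|\beta_0\|\le L_0$, $E\varepsilon_i^4\le L_0$, $\|x_i\|^2\le L_0^2p$, and, for all unit $u$,*
$$E\exp\{(u^Tx_i)^2/L_0^2\}\le2,\qquad E(u^Tx_i)^2\ge\lambda_0 .$$
*Take $\Theta=\{\|\beta\|\le L_0+1\}$. Then (C1)–(C4) hold for every tree, with constants free of $p$. Hence $\|\tilde\beta_N-\hat\beta_N\|=o_P(\sqrt{p/N})$ whenever $n_*/p\to\infty$.*

This covers, for instance, logistic regression with bounded $\|\beta_0\|$ and independent random signs as covariates.

## 6. APPLICATIONS: DATA CUBES AND DATA STREAMS

### 6.1 Data cubes

Compress each base cell once. A query specifies a union of cells, and any tree over those cells may be used to answer it. The same stored summaries serve all queries, and intermediate results can be saved at the cost given in Theorem 4.1. Theorem 4.3 applies separately to each fixed query that satisfies its conditions, with $N$ the number of observations covered by the query.

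### 6.2 Data streams

A single stream corresponds to a tree in which each new batch is merged into the running summary. Under (C1)–(C4), case (ii) of Theorem 4.3 permits batches of one observation. The theorem also covers streams that are summarized at separate sites and later combined, and summaries of days that are combined into months and then years.

## 7. CONCLUSIONS AND DISCUSSIONS

Under (C1)–(C4), the restriction on the number of subsets can be removed while the expected summary size stays of order $p^2$, for observations with $O(p)$ coordinates and subsets much larger than $p$. The mechanism is simple. The errors of distinct moves are uncorrelated. A move on a set of size $n$ adds variance of order $np\,(p/n)^{1-2\kappa}$ to the estimate of $M(c)$, whereas the variance of the score itself is of order $np$. The ratio decreases geometrically with the rank, so its sum over all ranks is bounded regardless of $N$.

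The closest estimator in form is the cumulatively updated estimator of Schifano et al. [16], which also linearizes at a point other than the local root. There the point is chosen while the batch is still available. Here it can be changed after the batch has been discarded, which is what repeated merging requires.

The results have limitations. The summary size is random. Theorem 4.1 bounds all $2K-1$ summaries simultaneously only outside an event of probability at most $2Ke^{-m}$. Some raw observations are retained, which matters when privacy is the reason for aggregating. The tuning requires conservative bounds on $\lambda$ and $L$, and the constants have not been optimized or studied numerically. We do not cover nonsmooth scores, subsets with different true parameters, or trees chosen after seeing the data.

## APPENDIX A. PROOFS

Put $\theta=1-\kappa$ and $\rho_r=\{p/(m2^r)\}^{\theta/2}$. For a random vector $X$, write $\|X\|_q=(E\|X\|^q)^{1/q}$. Unless stated otherwise, $C$ denotes a constant depending only on $\kappa,\lambda,L$. For a set of size $n$ and rank $r$ we have
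$$1/n\le\rho_r^2,\qquad (p/n)\log(en/p)\le C(p/n)^\theta\le C\rho_r^2,\qquad \rho_r^2\le2(p/n)^\theta. \tag{5}$$

Let $R_i(b,c)=\psi_i(b)-P_c\psi_i(b)$ and $\zeta_i=\|D_i(b-c)\|$. Condition (C2) and integration along the segment from $c$ to $b$ give, for unit $u$ and $v$,
$$\begin{aligned}
|u^T[\psi_i(b)-\psi_i(c)]|&\le\|D_iu\|\,\zeta_i,\\
|u^TR_i(b,c)|&\le2\|D_iu\|\min(\zeta_i,\zeta_i^2),\\
|u^T[\dot\psi_i(b)-\dot\psi_i(c)]v|&\le2\|D_iu\|\|D_iv\|\min(1,\zeta_i).
\end{aligned}\tag{6}$$
Also $\|D_iu\|\le L\sqrt p$, and $E\|D_iu\|^2\le L^2$ by Jensen's inequality. Hence every node with $n_I\ge m$ satisfies, on $\Theta$,
$$(\beta-\beta_0)^T\bar M_I(\beta)\le-\lambda n_I\|\beta-\beta_0\|^2,\qquad \|\bar M_I(\beta)\|\le L^2n_I\|\beta-\beta_0\|. \tag{7}$$

We use two standard facts.

**Fact A.1.** *If $E(Y\mid X)=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$. If the $Y_i$ are independent and centered, then $E\|\sum_iY_i\|^4\le3(\sum_iE\|Y_i\|^2)^2+\sum_iE\|Y_i\|^4$.*

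Both follow by expanding the fourth power. For the first, with $x=\|X\|_4$ and $y=\|Y\|_4$, the term linear in $Y$ has mean zero. Hölder's inequality bounds the remaining terms by $x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2$.

**Fact A.2** ([17, Sections 2.8, 4.2 and 4.4]). *If $X_1,\dots,X_n$ are independent with $E\exp(|X_i|/a)\le2$, then $|\sum_i(X_i-EX_i)|\le Ca(\sqrt{ns}+s)$ with probability at least $1-2e^{-s}$. A subset of a ball of radius $R$ in $\mathbb R^p$ has an $\epsilon$-net of at most $(1+2R/\epsilon)^p$ points. For a matrix $B$, the norm $\|B\|$ is at most twice the maximum of $\|Bu\|$ over a $1/2$-net of the unit sphere, and at most twice the maximum of $u^TBv$ over two $1/4$-nets.*

**Lemma A.1.** *For each $I$ with $n=n_I\ge p$ there is a function $G=G_I\ge2p$ of the data with $P(G>2p+t)\le e^{-t}$ for $t\ge0$, for which the following holds. Put $W=W_I=p\log(en/p)+G^2/p$. For all unit $u$ and all $\|h\|\le L$,*

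*(a) $\sum_{i\in I}\|D_iu\|^2\le C(n+G)$ and $\sum_{i\in I}\|D_iu\|^4\le C(n+G^2)$;*

*(b) $\sum_{i\in I}\min(\|D_ih\|^2,\|D_ih\|^4)\le C(n\|h\|^4+W\|h\|^2)$;*

*(c) $\sum_{i\in I}\|D_iu\|^2\min(1,\|D_ih\|^2)\le C(n\|h\|^2+W)$.*

*Moreover $W\ge G$ and $\|W\|_2\le Cp\log(en/p)$.*

*Proof.* For a fixed unit $u$ and a set $J\subset I$ of size $j$, independence and Markov's inequality give
$$P\Big(\sum_{i\in J}\|D_iu\|^2>L^2\{3j\log(en/j)+2p+t\}\Big)\le2^j(en/j)^{-3j}e^{-2p-t}.$$
Take a union bound over $j\ge1$, the at most $(en/j)^j$ sets $J$, and a $1/2$-net of at most $5^p$ vectors. The total is at most $e^{-t}$. Let $G$ be the smallest number, not less than $2p$, such that
$$\sum_{i\in J}\|D_iu\|^2\le4L^2\{3j\log(en/j)+G\}\quad\text{for all }J\text{ and all unit }u. \tag{8}$$
By Fact A.2, $G$ has the stated tail. The claims about $W$ follow.

Taking $J=I$ in (8) gives the first part of (a). By (8), the $j$th largest of the values $\|D_iu\|^2$ is at most $4L^2\{3\log(en/j)+G/j\}$. Since $\sum_{j\le n}\log^2(en/j)\le5n$, the second part of (a) follows.

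Let $J_u$ index the $p$ largest of these values. The same bounds give
$$\sum_{i\in J}\|D_iu\|^2\le CW\ \text{ if }n_J\le2p,\qquad \sum_{i\in I\setminus J_u}\|D_iu\|^4\le C(n+G^2/p)\le C(n+W).$$
For (b), let $h\ne0$ and $v=h/\|h\|$. Use the square on $J_v$ and the fourth power elsewhere. For (c), use the first bound on $J_u\cup J_v$, and the Cauchy–Schwarz inequality with the second bound elsewhere. In both cases $\|h\|\le L$ absorbs the leftover powers of $\|h\|$. □

**Lemma A.2.** *Let $I$ be a node of size $n\ge m$ and rank $r$, and let $S_I=\sup_\Theta\|M_I-\bar M_I\|$. Then $\|S_I\|_4\le C_1n\rho_r$, with $C_1$ depending only on $\kappa,\lambda,L$. Any EE estimate $c$ from $I$ satisfies $\|c-\beta_0\|\le S_I/(\lambda n)$.*

*Proof.* Fact A.1 and (C3) give $\|M_I(\beta_0)-\bar M_I(\beta_0)\|_4\le C\sqrt{np}$. Put $f_i(\beta)=\psi_i(\beta)-\psi_i(\beta_0)$. By (6), (C2) and the Cauchy–Schwarz inequality, $E\exp(|u^Tf_i(\beta)|/L^3)\le2$ for unit $u$.

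Take a net of $\Theta$ with mesh $L\sqrt{p/n}$ and a $1/2$-net of the sphere. The logarithm of the number of pairs is at most $3p\log(en/p)\le3n$. Apply Fact A.2 with $s=3p\log(en/p)+t$, take a union bound and integrate over $t$. This shows that the maximum of $\|\sum_i(f_i-Ef_i)\|$ over the net of $\Theta$ has $L^4$ norm at most $C\sqrt{np\log(en/p)}$.

By (6) and Lemma A.1(a), $M_I-\bar M_I$ has Lipschitz constant at most $C(n+G)$. Passing from the net to $\Theta$ therefore costs at most $C\sqrt{np}$ in $L^4$. The first claim now follows from (5).

For the second, (7) and (1) give $\lambda n\|c-\beta_0\|^2\le(\beta_0-c)^T\bar M_I(c)\le S_I\|c-\beta_0\|$. □

Number the moves in an order in which they can be performed. Move $j$ acts on a node $I_j$ of size $n_j$ and rank $r_j$, and goes from $c_j$ to $c_j'$. Put $h_j=c_j'-c_j$, and write $w_{ijk}$ for its weights. Then
$$Ew_{ijk}=1,\qquad E(w_{ijk}-1)^2\le n_j/m,\qquad E(w_{ijk}-1)^4\le(n_j/m)^3. \tag{9}$$

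**Lemma A.3.** *No variable $\xi_{i,s,t,k}$ is used in two moves. For every node $I$ of rank $r$,*
$$\sum_{j:\,I_j\subset I}n_j^2\rho_{r_j}^2\le C(T+1)n_I^2\rho_r^2. \tag{10}$$
*Furthermore,*
$$\sum_jn_j^2\rho_{r_j}^4\le C(T+1)Np\,(p/n_*)^{1-2\kappa}. \tag{11}$$

*Proof.* Follow one observation toward the root. Ranks never decrease along this path. After a move of type $0$, the size of the set containing the observation at least doubles, so its rank increases. Moves of types $1,\dots,T$ occur only when a rank is first reached. Hence the observation takes part in at most one move of each type at each rank. This proves the first claim, and shows that the moves of a given rank within $I$ have total size at most $(T+1)n_I$.

A move of rank $s$ has $n_j<m2^{s+1}$. The quantity $m2^s\rho_s^2$ increases geometrically in $s$ with ratio $2^\kappa$, which gives (10). The quantity $m2^s\rho_s^4=p\{p/(m2^s)\}^{1-2\kappa}$ decreases geometrically. Every move has $n_j\ge n_*$, and hence $m2^{r_j}>n_*/2$. This gives (11). □

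*Proof of Theorem 4.1.* The numbers are $n_I$ and the entries of $c,g,\ell,H$. The number of stored marks is a sum of independent Bernoulli variables with mean
$$3(T+1)n_I\sum_{s\ge r}2^{-s}<12(T+1)m.$$
Such a sum, if its mean is at most $\nu$, exceeds $2\nu$ with probability at most $e^{-\nu/3}$ by Chernoff's bound. □

*Proof of Theorem 4.2.* Let $\mathcal F_j$ be generated by the data and the variables $\xi_{i,s,t,1}$ used in the first $j$ moves. Both $c_j$ and $c_j'$ are $\mathcal F_{j-1}$-measurable. By Lemma A.3,
$$Y_j=\sum_{i\in I_j}(w_{ij1}-1)[\psi_i(c_j')-\psi_i(c_j)]$$
is a martingale difference. Compression is exact, and summaries are added only at a common center. So at any stage the error $e=g-M_I(c)$ of a summary of $I$ is the sum of the $Y_j$ over the moves made so far within $I$.

We first bound one term. Write $n=n_j$, $G=G_{I_j}$ and $X=G-2p$. By Fact A.1, (6), (9) and Lemma A.1(a),
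$$\begin{aligned}
E(\|Y_j\|^4\mid\mathcal F_{j-1})&\le Cp^2\|h_j\|^4\Big\{\frac{n^2}{m^2}(n+G)^2+\frac{n^3}{m^3}(n+G^2)\Big\}\\
&\le C\frac{p^2}{m^2}n^4\|h_j\|^4\Big(1+\frac{G^2}{mn}\Big)\le C\frac{p^2}{m^2}n^4\|h_j\|^4\Big(1+\frac{X^4}{n^2}\Big).
\end{aligned}$$
Here we used $p\le m\le n$ and $X^2/n\le1+X^4/n^2$. Since $\|h_j\|\le L$ and $EX^4\le24$,
$$\|Y_j\|_4^2\le C(p/m)\,n_j^2\,(\|h_j\|_4^2+1/n_j). \tag{12}$$

Let $B=\max(1,8C_1/\lambda)$. We prove the following claim by induction over the operations of the algorithm:
$$\begin{gathered}
\|c-\beta_0\|_4\le2B\rho_r\ \text{ for every center held at a node of rank }r,\\
\|c-\beta_0\|_4\le B\rho_r\ \text{ for the center of its completed summary.}
\end{gathered}\tag{13}$$
After compression, (13) holds by Lemma A.2. Step 3(a) preserves it because $r(I)\ge r(J)$. If the rank does not increase, the merged summary inherits the bound for $c_I$.

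It remains to consider Step 3(c), at a node of size $n$ and rank $r$. Merging at most doubles the size of the larger child, so that child has rank $r-1$. Let $x_t$ be the value of $\|c-\beta_0\|_4$ after $t$ moves. Then $x_0\le B\rho_{r-1}\le\sqrt2B\rho_r$.

By the induction hypothesis, all moves already made have $\|h_j\|_4\le4B\rho_{r_j}$. Fact A.1, (5), (10) and (12) show that the current error satisfies
$$\|e\|_4\le C_2B\sqrt{(T+1)p/m}\;n\rho_r,$$
where $C_2$ depends only on $\kappa,\lambda,L$. Choose $C_0\ge1$ with $C_2\sqrt{(T+1)/C_0}\le\lambda/8$. With $S$ the quantity of Lemma A.2 for this node, the current $g$ then satisfies
$$\|g-\bar M_{I\cup J}(c)\|_4\le\|S\|_4+\|e\|_4\le\lambda Bn\rho_r/4 .$$
By (7) and $\eta\le\lambda/L^4$,
$$\|c-\beta_0+\eta\bar M_{I\cup J}(c)/n\|^2\le(1-\eta\lambda)\|c-\beta_0\|^2.$$
Projection onto $\Theta$ does not increase the distance to $\beta_0$. Therefore $x_t\le(1-\eta\lambda/2)x_{t-1}+\eta\lambda B\rho_r/4$, and
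$$x_t\le\{\sqrt2(1-\eta\lambda/2)^t+1/2\}B\rho_r .$$
This is at most $2B\rho_r$ for every $t$. It is at most $B\rho_r$ for $t=T$, because $(1-\eta\lambda/2)^T\le e^{-3/2}<1/4$. This proves (13), and the theorem follows from (5). □

*Proof of Theorem 4.3.* Constants may now depend on $T$. Let $c,\ell,H$ belong to the root, and put
$$b=\ell(c),\qquad A=-\dot M(c),\qquad \Delta=H-A,\qquad \delta=(p/N)^{\theta/2}.$$
Let $\mathcal G$ be generated by the data and all variables $\xi_{i,s,t,1}$. Every center is $\mathcal G$-measurable. The weights with $k=2,3$ are independent of $\mathcal G$ and, by Lemma A.3, of one another. Write $W_j=W_{I_j}$. By Lemma A.1 and (5), $\|W_j\|_2\le Cn_j\rho_{r_j}^2$.

*Step 1: the error in $b$.* Since $P_cM(c)=M(c)$, the updates (2) give
$$b-M(c)=\sum_j\sum_{i\in I_j}(w_{ij2}-1)[R_i(c,c_j)-R_i(c,c_j')].$$
Given $\mathcal G$, the terms are independent and centered. By (6), (9) and Lemma A.1(b),
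$$E(\|b-M(c)\|^2\mid\mathcal G)\le C\frac pm\sum_jn_j\sum_{h\in\{c-c_j,\,c-c_j'\}}(n_j\|h\|^4+W_j\|h\|^2).$$
The root has the largest rank, so (13) gives $\|h\|_4\le C\rho_{r_j}$ for both choices of $h$. The Cauchy–Schwarz inequality and (11) yield
$$E\|b-M(c)\|^2\le C\sum_jn_j^2\rho_{r_j}^4\le CNp\,(p/n_*)^{1-2\kappa}. \tag{14}$$

*Step 2: the Newton step with the exact Jacobian.* By Lemma A.2 and (13), both $\hat\beta_N$ and $c$ are within $O_P(\delta)$ of $\beta_0$. Since $\delta\to0$, with probability tending to one $\hat\beta_N$ is interior and $M(\hat\beta_N)=0$. At the root, $W=O_P(N\delta^2)$.

By (6), the Cauchy–Schwarz inequality and Lemma A.1(a) and (c),
$$\|\dot M(c)-\dot M(\beta_0)\|\le C(N+W)^{1/2}(N\|c-\beta_0\|^2+W)^{1/2}=o_P(N).$$
Condition (C2) gives $E\exp(|u^T\dot\psi_i(\beta_0)v|/L^2)\le2$ for unit $u,v$. Fact A.2, applied on two $1/4$-nets, then gives $\|\dot M(\beta_0)-E\dot M(\beta_0)\|=O_P(\sqrt{Np})=o_P(N)$. By (C4), the $\mathcal G$-measurable event
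$$\mathcal E=\{A\text{ is invertible and }\|A^{-1}\|\le2/(\lambda N)\}$$
has probability tending to one. On $\mathcal E$ define $x=A^{-1}b$ and $y=(A^T)^{-1}x$. Off $\mathcal E$ set $x=y=0$.

With $h=\hat\beta_N-c$, (6) and Lemma A.1(a) and (b) give
$$\Big\|\sum_iR_i(\hat\beta_N,c)\Big\|\le C(N+W)^{1/2}(N\|h\|^4+W\|h\|^2)^{1/2}=O_P(N\delta^2).$$
On $\mathcal E\cap\{M(\hat\beta_N)=0\}$ we have
$$c+x-\hat\beta_N=A^{-1}\Big\{b-M(c)-\sum_iR_i(\hat\beta_N,c)\Big\}.$$
Now $\delta^2=\sqrt{p/N}\,(p/N)^{1/2-\kappa}$ and $p\le n_*\le N$. Together with (14), this gives
$$\|c+x-\hat\beta_N\|=O_P\big(\sqrt{p/N}\,(p/n_*)^{1/2-\kappa}\big),\qquad\|x\|=O_P(\delta). \tag{15}$$

*Step 3: the error in $H$.* By (2),
$$\Delta=-\sum_j\sum_{i\in I_j}(w_{ij3}-1)[\dot\psi_i(c_j')-\dot\psi_i(c_j)].$$
Let $\mathcal G'$ be generated by $\mathcal G$ and all variables $\xi_{i,s,t,2}$, and let $v$ be a $\mathcal G'$-measurable vector with $\|v\|\le1$. Given $\mathcal G'$, the terms of $\Delta$ are independent and centered. By (6), (9), Lemma A.1(c), (13) and (10),
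$$E\|\Delta v\|^2+E\|\Delta^Tv\|^2\le C\frac pm\sum_jn_jE(n_j\|h_j\|^2+W_j)\le CN^2\delta^2. \tag{16}$$
Both $x$ and $y$ are $\mathcal G'$-measurable. Hence $\|\Delta x\|=O_P(N\delta)\|x\|$ and $\|\Delta^Ty\|=O_P(N\delta)\|y\|$.

*Step 4: the truncated inverse.* We use the source-condition argument of regularization theory [3], which needs no bound on $\|\Delta\|$. Put $\tau=(p/N)^{1/4}$. Let $Q$ be the orthogonal projection onto the right singular vectors of $H$ with singular value below $N\tau$. Then
$$H^\dagger H=I_p-Q,\qquad\|H^\dagger\|\le(N\tau)^{-1},\qquad\|QH^T\|\le N\tau.$$
On $\mathcal E$ we have $b=Hx-\Delta x$, $x=H^Ty-\Delta^Ty$ and $\|y\|\le2\|x\|/(\lambda N)$. Therefore
$$\begin{aligned}
\|H^\dagger b-x\|&\le\|Qx\|+\|H^\dagger\Delta x\|\\
&\le N\tau\|y\|+\|\Delta^Ty\|+\frac{\|\Delta x\|}{N\tau}=O_P(\tau+\delta+\delta/\tau)\|x\|.
\end{aligned}$$
The term $\delta/\tau$ is the largest of the three. By (15), the bound is
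$$O_P(\delta^2/\tau)=O_P\big(\sqrt{p/N}\,(p/N)^{1/4-\kappa}\big).$$
Since $\tilde\beta_N=c+H^\dagger b$, this and (15) prove (4).

If $p$ is fixed, applying (16) to the coordinate vectors gives $\|\Delta\|=O_P(N\delta)$. With probability tending to one, all singular values of $H$ are then at least $\lambda N/4>N\tau$, so that $H^\dagger=H^{-1}$. In that case $\|H^\dagger b-x\|=\|H^{-1}\Delta x\|=O_P(\delta^2)$, which is absorbed by the first bound in (15). Finally, $n_*/p\to\infty$ in both cases (i) and (ii). □

*Proof of Theorem 5.1.* Here $\dot\psi_i(\beta)=-\dot\mu(x_i^T\beta)x_ix_i^T$. The values $x_i^T\beta$, $\beta\in\Theta$, lie in a fixed compact interval. Let $a\ge1$ bound $\dot\mu$ and $|\ddot\mu|$ there. Then (C2) holds with $D_i=ax_i^T$ and $L$ large enough. Conditions (C1) and (C3) are immediate. Condition (C4) holds because $\dot\mu$ is bounded away from zero on the interval.

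By Lemma A.2, $\|\hat\beta_N-\beta_0\|^2=O_P(N^{-\theta})$. A Taylor expansion gives
$$A_N(\hat\beta_N-\beta_0)=\sum_i\varepsilon_ix_i+O_P(N^\kappa).$$
The eigenvalues of $\Sigma_N$ are of exact order $N$, so Lyapunov's theorem gives the normal limit for $\hat\beta_N$. Since $\|A_N\|=O(N)$, Theorem 4.3 transfers it to $\tilde\beta_N$. □

*Proof of Theorem 5.2.* Take $D_i=ax_i^T$, where $a\ge1$ bounds $\dot\mu$ and $|\ddot\mu|$. Conditions (C1)–(C3) hold with $L$ depending only on $a$ and $L_0$, and $E\psi_i(\beta_0)=0$. For unit $u$, $\beta\in\Theta$ and $R>0$,
$$E[\dot\mu(x_i^T\beta)(x_i^Tu)^2]\ge\min_{|s|\le R}\dot\mu(s)\Big[\lambda_0-\{E(x_i^Tu)^4\,P(|x_i^T\beta|>R)\}^{1/2}\Big].$$
By the sub-Gaussian bound, the bracket is at least $\lambda_0/2$ for some $R$ depending only on $L_0$ and $\lambda_0$. This proves (C4). Since $n_*\le N$, the condition $n_*/p\to\infty$ implies $p/N\to0$, and Theorem 4.3 applies. □
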